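# A Short Analysis of Bias Correction in Sequential Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Pananjady model an evaluator who scores each candidate by its rank among the candidates seen so far, and they recover the true ranking from noisy scores by least squares. Their main theorem bounds the Spearman's footrule error of this estimator for every true ranking and every bounded noise sequence. We give a simpler proof, whose only tools are the triangle inequality and the fact that sorting does not increase $\ell_1$ distance. We also give short proofs of their information-theoretic lower bound, their entry-wise bound and their average-case bound. These proofs need no formulas for order statistics, no comparisons between ranking metrics, and no case analysis of insertions.

## 1 Introduction

Picture a judge who must score each performer in a competition before the next one appears. The judge can tell roughly how the current performer compares with the earlier ones, and the organizers must assemble these reports into a ranking. A mistake in one report misplaces the performer concerned, and it also pushes other performers out of place. How much damage can these indirect effects do?

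Wang and Pananjady [1] formulated this problem and proposed a least squares estimator for it. Their main theorem [1, Theorem 1] shows that the total error is at most a constant times the sum of the errors that the reports could cause one at a time. They complement it with a lower bound and with guarantees for a uniformly random ranking.

We reprove these results at full strength, using three observations.

1. **Indirect errors total no more than direct errors.** We compare the set of true ranks of the first $t$ items with the set of their estimated ranks. The two sets agree at $t=0$ and at $t=n$. One inequality for the change in the distance between them gives the main theorem.

2. **The lower bound concerns one item at a time.** Once all other relative ranks are revealed, an item's final rank is a strictly increasing function of its own relative rank. What remains is a scalar estimation problem.

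3. **One counter dominates both ranks of an item.** The true and estimated ranks of a fixed item lie below the same counter, whose mean obeys a linear recursive inequality. This gives the entry-wise and average-case bounds.

We first compare these arguments with earlier ones (Section 2), then recall the model (Section 3), state the guarantees (Section 4) and discuss their scope (Section 5). Section 6 contains the proofs. The complete proof of the main theorem consists of Sections 6.1 and 6.2 and the sorting lemma in Appendix A.

## 2 Related work

The relevant literature falls into two groups: work on the problem itself, and the sources of our techniques.

### 2.1 Sequential evaluation and coding

**The original analysis.** The model, the estimator and the guarantees are due to Wang and Pananjady [1], and theirs are the only earlier proofs we know of. For the main theorem, they follow three arrays through the insertions: a correctly ordered array, an array in the estimated order, and a partially corrected array. They derive a recursion among these and then compute the cost of the cyclic shift caused by a wrong insertion. The computation treats the inserted item and the shifted block separately, for each direction of the shift.

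Our proof also telescopes, and it obtains the same constant 2, but it telescopes a different quantity. This quantity depends only on which ranks the first $t$ items occupy, and ignores the order of those items. There is consequently no partially corrected array to construct and no shift to evaluate.

For the entry-wise bound, [1] uses a second decomposition, four insertion cases and two lemmas on order statistics. We replace all of these with one monotone comparison.

**Inversion tables.** The vector of relative ranks is a form of the Lehmer code [2]. The $\ell_1$ distance between codes is at most the Kendall tau distance between the rankings, and it can be smaller by a factor of $n-1$ [3, Theorem 2 and Remark 3]. The lower bound in [1] combines the first of these facts with the Diaconis–Graham inequality [4]. Our proof uses neither inequality.

### 2.2 Proof techniques

**Matchings on the line.** The optimality of matching two lists in sorted order is a classical rearrangement inequality; see Lorentz [5]. The cost of such a matching is a familiar potential function in online algorithms, notably in the analysis of the double coverage algorithm for servers on a line [6]. We borrow this device.

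**Running ranks.** In a uniformly random sequence, the running rank of a fixed item evolves as a Pólya urn; see [7, Proposition 3.1] for a recent statement. The resulting recursion for the mean is classical in the secretary problem [8]. Our counter is this urn with an added drift.

**Two-point bounds.** Revealing all coordinates but one and then comparing two hypotheses is the standard method of Assouad and Le Cam [9].

## 3 Modeling ratings: Setup and estimator

Let $\Pi_n$ be the set of permutations of $[n]=\{1,\dots,n\}$. Items arrive in the order $1,\dots,n$, and a ranking $\gamma\in\Pi_n$ gives item $t$ the absolute rank $\gamma(t)$. The *relative rank* of item $t$ is
$$
r_t(\gamma):=\bigl|\{i\in[t]:\gamma(i)\le\gamma(t)\}\bigr| .
$$
Let $\rho^t(\gamma)=(\rho^t_1(\gamma),\dots,\rho^t_t(\gamma))$ list the numbers $\gamma(1),\dots,\gamma(t)$ in increasing order, so that
$$
\gamma(t)=\rho^t_{r_t(\gamma)}(\gamma). \tag{1}
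$$
As in [1], a subscript of $\rho^t$ below $1$ is read as $1$, and a subscript above $t$ is read as $t$.

Write $\gamma^*$ for the true ranking and $r_t^*:=r_t(\gamma^*)$. The evaluator reports the scores
$$
y_t=\frac{r_t^*}{t+1}+\epsilon_t,\qquad |\epsilon_t|\le\delta,
$$
where $\delta\in[0,1]$. Unless we say otherwise, the noise is arbitrary within these bounds and may depend on all of $\gamma^*$. The least squares estimator is any
$$
\widehat\gamma_{\rm LS}\in\operatorname*{argmin}_{\gamma\in\Pi_n}\ \sum_{t=1}^n\Bigl(y_t-\frac{r_t(\gamma)}{t+1}\Bigr)^2 ,
$$
and we write $\widehat r_t:=r_t(\widehat\gamma_{\rm LS})$. The entry-wise error and the Spearman's footrule error are
$$
d_t(\gamma,\gamma^*):=\frac{|\gamma(t)-\gamma^*(t)|}{n},\qquad
d_{\rm SF}(\gamma,\gamma^*):=\frac{\|\gamma-\gamma^*\|_1}{n^2}=\frac1n\sum_{t=1}^n d_t(\gamma,\gamma^*).
$$

## 4 Theoretical results

The theorems and the corollary carry the same numbers as their counterparts in [1].

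### 4.1 A guarantee for every ranking

Define
$$
z_t:=\rho^t_{\widehat r_t}(\gamma^*).
$$
In words, $z_t$ is the rank that item $t$ would receive if its estimated relative rank were looked up in the *true* list. The vector $z$ need not be a permutation. We think of $|\gamma^*(t)-z_t|$ as the direct error on item $t$, and of $|\widehat\gamma_{\rm LS}(t)-z_t|$ as the indirect error.

**Theorem 1.** *For every $n\ge1$, every $\gamma^*\in\Pi_n$ and every noise sequence in $[-\delta,\delta]^n$,*
$$
\|\widehat\gamma_{\rm LS}-z\|_1\le\|\gamma^*-z\|_1 . \tag{2}
$$
*Consequently,*
$$
d_{\rm SF}(\widehat\gamma_{\rm LS},\gamma^*)\le\frac{2}{n^2}\sum_{t=1}^n\Bigl(\rho^t_{r_t^*+\lceil\delta(t+1)\rceil}(\gamma^*)-\rho^t_{r_t^*-\lceil\delta(t+1)\rceil}(\gamma^*)\Bigr). \tag{3}
$$

Section 6.2 gives the proof. Inequality (3) is the main theorem of [1], and inequality (2) is the first observation of the introduction.

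For an example, take $\gamma^*=[1,3,4,2]$, with relative ranks $(1,2,3,2)$, and suppose these are estimated as $(1,1,3,3)$. Then $\widehat\gamma_{\rm LS}=[2,1,4,3]$ and $z=(1,1,4,3)$. The direct errors fall on items 2 and 4 and total 3. The only indirect error falls on item 1 and equals 1.

### 4.2 Guarantees for a uniformly random ranking

We begin with the limit that applies to all estimators.

**Theorem 2.** *Let $\gamma^*$ be uniform on $\Pi_n$, and let the noise terms be i.i.d. uniform on $[-\delta,\delta]$ and independent of $\gamma^*$. If $0<\delta\le 1/2$ and $n\ge2/\delta$, then every estimator $\widehat\gamma$, possibly randomized, satisfies*
$$
\mathbb E\,d_{\rm SF}(\widehat\gamma,\gamma^*)\ge\delta/64 .
$$

We prove this in Section 6.3. The next result returns to arbitrary bounded noise and controls each item separately.

**Theorem 3.** *Let $\gamma^*$ be uniform on $\Pi_n$. For any noise bounded by $\delta$ and every $t\in[n]$,*
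$$
\mathbb E\,d_t(\widehat\gamma_{\rm LS},\gamma^*)\le 8\delta\Bigl(1+\log\frac nt\Bigr).
$$

The proof appears in Section 6.4. The right side is at most $20\,\delta\log n$ for $n\ge2$, and the error vanishes for $n=1$, so this contains the bound $C\delta\log n$ of [1]. The argument in [1] uses the independence of each relative rank from the earlier noise terms, which ours does not require.

Averaging over the items gives a rate that matches Theorem 2, as we check in Section 6.5.

**Corollary 1.** *Under the assumptions of Theorem 3, $\ \mathbb E\,d_{\rm SF}(\widehat\gamma_{\rm LS},\gamma^*)\le16\,\delta$.*

## 5 Discussion

The apparent difficulty in the main theorem is that errors made at different times interact. The proof below avoids following these interactions. An indirect error on item $t$ is one term in the distance between the two sorted lists at time $t$, and this term disappears when the item is removed. As items are removed, only direct errors can add to the distance, so they pay for all the indirect ones.

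**Limitations and open problems.** Our contribution concerns the proofs. The rates are those of [1], and we have not optimized the constants in Section 4.2. We also leave open the logarithmic gap between Theorems 2 and 3 for early items. Our counter allows every error to push in the same direction, so it cannot exploit cancellation when the noise is symmetric.

## 6 Proofs

After the common preliminaries, the three theorems are proved independently of one another.

### 6.1 Notation and preliminaries

**Decoding.** A ranking can be read off from its relative ranks, last item first. Start from $\rho^n=(1,\dots,n)$. By (1), the entry in place $r_t$ of $\rho^t$ is $\gamma(t)$, and deleting it leaves $\rho^{t-1}$. Hence $\gamma\mapsto(r_t(\gamma))_{t\in[n]}$ is a bijection from $\Pi_n$ to $[1]\times\dots\times[n]$, and $\rho^t(\gamma)$ depends only on $r_{t+1}(\gamma),\dots,r_n(\gamma)$. In particular, if $\gamma^*$ is uniform, then the $r_t^*$ are independent and $r_t^*$ is uniform on $[t]$.

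**Rounding.** By this bijection, least squares minimizes each summand separately, as observed in [1]. So $\widehat r_t$ is a point of $[t]$ nearest to $(t+1)y_t$, a number within $\delta(t+1)$ of $r_t^*\in[t]$. It follows that
$$
\text{(a)}\quad|\widehat r_t-r_t^*|\le\lceil\delta(t+1)\rceil,\qquad\qquad
\text{(b)}\quad|\widehat r_t-r_t^*|\le2\delta(t+1). \tag{4}
$$
Indeed, if (a) failed, moving $\widehat r_t$ one step toward $r_t^*$ would bring it strictly closer to $(t+1)y_t$. Part (b) holds because $\widehat r_t$ is at least as close to $(t+1)y_t$ as $r_t^*$ is.

### 6.2 Proof of Theorem 1

Write $\widehat\gamma:=\widehat\gamma_{\rm LS}$ and set
$$
W_t:=\|\rho^t(\gamma^*)-\rho^t(\widehat\gamma)\|_1 .
$$
Both lists are empty at $t=0$ and both equal $(1,\dots,n)$ at $t=n$. Thus $W_0=W_n=0$.

Fix $t\in[n]$. In place $\widehat r_t$, the first list holds $z_t$ and the second holds $\widehat\gamma(t)$. We modify the lists in two steps.

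- Overwrite the entry $\gamma^*(t)$ of the first list with $z_t$. This raises the distance by at most $|\gamma^*(t)-z_t|$, and place $\widehat r_t$ still holds $z_t$.
- Delete place $\widehat r_t$ from both lists. This lowers the distance by exactly $|\widehat\gamma(t)-z_t|$.

The first list is now a rearrangement of $\rho^{t-1}(\gamma^*)$, and the second is $\rho^{t-1}(\widehat\gamma)$. Sorting the first list cannot increase the distance (Lemma 1), so
$$
W_{t-1}\le W_t+|\gamma^*(t)-z_t|-|\widehat\gamma(t)-z_t| .
$$
Summing over $t\in[n]$ gives (2).

The triangle inequality now yields $\|\widehat\gamma-\gamma^*\|_1\le2\|\gamma^*-z\|_1$. By (1) and (4a), both $\gamma^*(t)$ and $z_t$ lie between the entries of $\rho^t(\gamma^*)$ with subscripts $r_t^*\pm\lceil\delta(t+1)\rceil$. This proves (3). ∎

### 6.3 Proof of Theorem 2

Fix $t\ge n/2$ and let $m:=\lfloor\delta t\rfloor$. Since $\delta t\ge1$ and $\delta\le1/2$, we have $\delta t/2\le m\le t/2$.

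Condition on $(r_i^*,\epsilon_i)$ for all $i\ne t$ and on the estimator's internal randomness. This leaves the law of $(r_t^*,\epsilon_t)$ unchanged. It fixes the strictly increasing list of integers $a:=\rho^t(\gamma^*)$, and it makes $\widehat\gamma(t)$ a function $g(y_t)$. By (1), the target is $\gamma^*(t)=a_{r_t^*}$. Given also $r_t^*=r$, the expected error is
$$
L(r):=\frac1{2\delta}\int_{I_r}|g(y)-a_r|\,dy,\qquad I_r:=\Bigl[\frac r{t+1}-\delta,\ \frac r{t+1}+\delta\Bigr].
$$

For $r\in[t-m]$, the intervals $I_r$ and $I_{r+m}$ overlap in length $2\delta-m/(t+1)\ge\delta$. On the overlap,
$$
|g(y)-a_r|+|g(y)-a_{r+m}|\ge a_{r+m}-a_r\ge m .
$$
Hence $L(r)+L(r+m)\ge m/2$. Summing over $r\in[t-m]$ counts each of $L(1),\dots,L(t)$ at most twice, so
$$
\frac1t\sum_{r=1}^tL(r)\ge\frac{(t-m)m}{4t}\ge\frac m8\ge\frac{\delta n}{32}.
$$

Removing the conditioning gives $\mathbb E|\widehat\gamma(t)-\gamma^*(t)|\ge\delta n/32$. At least $n/2$ positions satisfy $t\ge n/2$. Summing over them and dividing by $n^2$ proves the claim. ∎

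### 6.4 Proof of Theorem 3

Fix $t$, and write $\widehat\gamma:=\widehat\gamma_{\rm LS}$ and $k_i:=2\delta(i+1)$. For any ranking $\gamma$, the rank $X_i$ of item $t$ among the first $i\ge t$ items satisfies
$$
X_t=r_t(\gamma),\qquad X_i=X_{i-1}+\mathbf 1\{r_i(\gamma)\le X_{i-1}\},\qquad X_n=\gamma(t).
$$
Define a counter by
$$
U_t:=r_t^*+k_t,\qquad U_i:=U_{i-1}+\mathbf 1\{r_i^*\le U_{i-1}+k_i\}.
$$

Suppose $|r_i(\gamma)-r_i^*|\le k_i$ for all $i$. Then $X_i\le U_i$ by induction, because $r_i(\gamma)\le X_{i-1}\le U_{i-1}$ implies $r_i^*\le U_{i-1}+k_i$. This applies to $\gamma^*$ and, by (4b), to $\widehat\gamma$. Writing $x_+=\max\{x,0\}$, we obtain
$$
\bigl(\widehat\gamma(t)-\gamma^*(t)\bigr)_+\le U_n-\gamma^*(t). \tag{5}
$$

The value $U_{i-1}$ is positive and depends only on $r_t^*,\dots,r_{i-1}^*$, while $r_i^*$ is independent of these and uniform on $[i]$. Therefore $\mathbb EU_i\le\mathbb EU_{i-1}+(\mathbb EU_{i-1}+k_i)/i$, which rearranges to
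$$
\frac{\mathbb EU_i}{i+1}\le\frac{\mathbb EU_{i-1}}{i}+\frac{2\delta}{i}.
$$
Starting from $\mathbb EU_t/(t+1)=\frac12+2\delta$ and using $\sum_{i=t+1}^n1/i\le\log(n/t)$, we get
$$
\frac{\mathbb EU_n}{n+1}\le\frac12+2\delta\Bigl(1+\log\frac nt\Bigr).
$$
Since $\mathbb E\gamma^*(t)=(n+1)/2$, inequality (5) gives
$$
\mathbb E\bigl(\widehat\gamma(t)-\gamma^*(t)\bigr)_+\le2\delta(n+1)\Bigl(1+\log\frac nt\Bigr).
$$

We have used only (4b) and the uniformity of $\gamma^*$. Both survive the reversal $\gamma\mapsto n+1-\gamma$ of the two rankings, which sends $r_i$ to $i+1-r_i$. So the negative part obeys the same bound. Adding the two bounds, dividing by $n$ and using $n+1\le2n$ proves the theorem. ∎

### 6.5 Proof of Corollary 1

Average Theorem 3 over $t\in[n]$ and use $\sum_{t=1}^n\log(n/t)=\log(n^n/n!)\le n$. ∎

## References

[1] J. Wang and A. Pananjady. Modeling and correcting bias in sequential evaluation. arXiv:2205.01607, 2022; revised November 2023.

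[2] D. H. Lehmer. Teaching combinatorial tricks to a computer. *Proceedings of Symposia in Applied Mathematics*, 10, 1960.

[3] D. Wang, A. Mazumdar, and G. W. Wornell. Compression in the space of permutations. *IEEE Transactions on Information Theory*, 61(12), 2015. arXiv:1406.7435.

[4] P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B*, 39, 1977.

[5] G. G. Lorentz. An inequality for rearrangements. *American Mathematical Monthly*, 60, 1953.

[6] M. Chrobak, H. Karloff, T. Payne, and S. Vishwanathan. New results on server problems. *SIAM Journal on Discrete Mathematics*, 4, 1991.

[7] A. Gnedin. Exchangeable testing against an unknown benchmark. arXiv:2608.04838, 2026.

[8] Y. S. Chow, S. Moriguti, H. Robbins, and S. M. Samuels. Optimal selection based on relative rank (the "secretary problem"). *Israel Journal of Mathematics*, 2, 1964.

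[9] B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.

## Appendix A: Auxiliary result

We prove the classical sorting inequality used in Section 6.2.

**Lemma 1.** *Let $u,v\in\mathbb R^m$ with $v_1\le\dots\le v_m$. Sorting $u$ into nondecreasing order does not increase $\|u-v\|_1$.*

*Proof.* For each $j<m$, the function $h(x)=|x-v_j|-|x-v_{j+1}|$ is nondecreasing. If $u_j>u_{j+1}$, then exchanging these two entries changes $\|u-v\|_1$ by $h(u_{j+1})-h(u_j)\le0$. Finitely many such exchanges sort $u$. ∎
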